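\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title[Deviation inequalities with sharp leading term]{Deviation Inequalities with Sharp Leading Term for the Spectral Norm of Structured Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{deviation inequality, spectral norm, variance profile, Lehner's formula}

\begin{abstract}
Let $X=(b_{ij}\xi_{ij})$ be a symmetric random matrix, where the $b_{ij}\ge0$ are arbitrary and the $\xi_{ij}$, $i\ge j$, are independent centered $\alpha$-exponential variables, $0<\alpha\le2$. Dai and Su bounded the deviations of $\|X\|$ above a constant multiple of $\E\|X\|$. We show that $\|X\|$ concentrates around $\E\|X\|$ itself, and around an explicit function of the variances, with a dimension-free additive error of the order of the largest entry of $X$. This order cannot be improved in general. Below the explicit center the tail is subgaussian, with no logarithmic correction, and this needs only an eighth moment condition.
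\end{abstract}

\maketitle

\section{Introduction and Main Result}

A structured random matrix is a symmetric $n\times n$ matrix $X=(b_{ij}\xi_{ij})$, where the $b_{ij}\ge0$ are deterministic, not all zero, and $\{\xi_{ij},i\ge j\}$ are independent with mean zero and variance one. Wigner matrices, band matrices and diagonal matrices are examples. This paper is about the location and the fluctuations of the spectral norm $\|X\|$. Let $b_1^*\ge\dots\ge b_n^*$ be the row maxima $\max_jb_{ij}$ in nonincreasing order, and put
\[
\sigma=\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2},\qquad \sigma_*=\max_{ij}b_{ij},\qquad M=\max_i b_i^*\log^{1/\alpha}(i+1).
\]

The order of magnitude of $\|X\|$ is well understood. For Gaussian entries, Bandeira and van Handel \cite{BvH} proved $\E\|X\|\lesssim\sigma+\sigma_*\sqrt{\log n}$. Call $\xi$ \emph{$\alpha$-exponential} if $\theta_1p^{1/\alpha}\le\|\xi\|_p\le\theta_2p^{1/\alpha}$ for all $p\ge1$. For such entries and $0<\alpha\le2$, Lata{\l}a, van Handel and Youssef \cite{LvHY} obtained the dimension-free estimate $\E\|X\|\asymp\sigma+M$. In the same setting, Dai and Su \cite[Theorem 1.1]{DS} proved
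\begin{equation}\label{eq:DS}
\PP\{\|X\|\ge C_1\E\|X\|+t\sigma_*\}\le C_2\exp(-c_1t^\alpha),
\end{equation}
together with a reverse inequality for a smaller constant in place of $C_1$. Recently Meller \cite{Me}, extending an argument of Fang \cite{Fa}, determined all moments of the norm up to constant factors for entries with regularly growing moments. Since a constant factor is lost, these results locate $\|X\|$ only to within an error of order at least $\sigma$.

The correct leading term comes from free probability. It is
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{z\in(0,\infty)^n}\max_i\Big(\frac1{z_i}+\sum_jb_{ij}^2z_j\Big)
=2\max_{w\ge0,\ \sum w_i=1}\ \sum_i\Big(w_i\sum_jb_{ij}^2w_j\Big)^{1/2},
\end{equation}
which is Lehner's formula \cite{Le} for the norm of the free model of $X$; see \cite[Section 3.1]{BBvH}. Always $\sigma\le\Lambda\le2\sigma$. For Gaussian entries it is shown in \cite{BBvH,BCSvH} that
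\begin{equation}\label{eq:free}
\big|\E\|X\|-\Lambda\big|\lesssim\sqrt{\sigma\sigma_*}\,(\log n)^{3/4}.
\end{equation}
The universality principle of \cite{BrvH} extends this to entries bounded by $K$, at the further cost $K^{1/3}\sigma^{2/3}(\log n)^{2/3}+K\log n$. These errors grow with both $\sigma$ and $n$. Finer upper bounds are known when $\Lambda$ is replaced by $2\sigma$ \cite{LvHY,BrvH2}, but $2\sigma$ is not the leading term for a general profile.

Our main result combines the leading term $\Lambda$ with an error that involves neither $\sigma$ nor $n$.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le2$, and let $X=(b_{ij}\xi_{ij})$ be a structured random matrix with $\E\exp(|\xi_{ij}/\kappa|^\alpha)\le2$ for all $i,j$. Then for all $t\ge0$,
\begin{align}
\PP\{\|X\|\ge\Lambda+CM+t\sigma_*\}&\le2\exp(-ct^\alpha),\label{eq:up}\\
\PP\{\|X\|\le\Lambda-t\sigma_*\}&\le2\exp(-ct^2).\label{eq:low}
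\end{align}
Consequently $\Lambda-C\sigma_*\le\E\|X\|\le\Lambda+CM$, and
\begin{equation}\label{eq:conc}
\PP\big\{\big|\|X\|-\E\|X\|\big|\ge CM+t\sigma_*\big\}\le4\exp(-ct^\alpha).
\end{equation}
The constants $C,c>0$ depend only on $\alpha$ and $\kappa$.
\end{theorem}

\begin{corollary}\label{cor:max}
If the $\xi_{ij}$ are $\alpha$-exponential with $0<\alpha\le2$, then $M\asymp\E\max_{ij}|X_{ij}|$ and
\[
\big\|\,\|X\|-\Lambda\,\big\|_p\lesssim\big\|\max_{ij}|X_{ij}|\big\|_p\qquad\text{for all }p\ge1,
\]
with constants depending only on $\alpha,\theta_1,\theta_2$.
\end{corollary}

\begin{remark}
Thus the threshold $C_1\E\|X\|$ in \eqref{eq:DS} can be replaced by
\[
\E\|X\|+C\,\E\max_{ij}|X_{ij}|.
\]
This implies \eqref{eq:DS}, because $\max_{ij}|X_{ij}|\le\|X\|$. The added term cannot be dropped; see Section \ref{sec:disc}, where we also discuss $\alpha>2$.

For example, let $(b_{ij})$ be the adjacency matrix of any $d$-regular graph, so that $\Lambda=2\sqrt d$. With probability $1-O(1/n)$, the bound \eqref{eq:DS} gives $\|X\|\lesssim\sqrt d+\log^{1/\alpha}n$, whereas Theorem \ref{thm:main} gives
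\[
2\sqrt d-C\sqrt{\log n}\le\|X\|\le2\sqrt d+C\log^{1/\alpha}n .
\]
Concentration inequalities for convex Lipschitz functions \cite{KZ,Sa} give \eqref{eq:conc} only with the product $tM$ in place of the sum $CM+t\sigma_*$. For general convex functions a logarithmic loss of this kind is unavoidable \cite{HT}.
\end{remark}

Each tail follows from a more general statement. For a symmetric matrix $S=(s_{ij})$ and a matrix $Z$, let $S[Z]$ be the diagonal matrix with entries $\sum_js_{ij}Z_{jj}$. When $s_{ij}\ge0$ and $A$ is symmetric, define
\[
\Lambda(A,S)=\inf_{W\succ0}\lm\big(A+W+S[W^{-1}]\big).
\]
Since $W_{ii}\ge1/(W^{-1})_{ii}$, it suffices to use diagonal $W$ when $A$ is diagonal. Hence $\Lambda=\Lambda(0,(b_{ij}^2))$. The second equality in \eqref{eq:Lambda} is the minimax theorem.

\begin{theorem}\label{thm:up}
Let $X$ be symmetric with zero diagonal and independent centered entries $\{X_{ij},i>j\}$. Let $S$ be symmetric with nonnegative entries and zero diagonal. Given $h>0$ and $\ell_1,\dots,\ell_n\ge1$, put $K_{ij}^2=h^2/\max(\ell_i,\ell_j)$, and suppose that
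\[
s_{ij}\le K_{ij}^2,\qquad \E X_{ij}^{2k}\le k!\,K_{ij}^{2k-2}s_{ij}\quad(k=1,2,\dots).
\]
Then for every deterministic symmetric $A$, with a universal constant $C$,
\[
\PP\{\lm(A+X)>\Lambda(A,S)+Ch\}\le\sum_ie^{-\ell_i}.
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Let $X$ be symmetric with independent centered entries $\{X_{ij},i\ge j\}$ of variances $s_{ij}$, and suppose that $\E X_{ij}^8\le K^6s_{ij}$. Then, with a universal constant $c>0$,
\[
\PP\{\|X\|\le\Lambda(0,S)-tK\}\le2\exp(-ct^2),\qquad t\ge0.
\]
\end{theorem}

To prove Theorem \ref{thm:up}, we reveal the entries along Brownian paths and show that a regularized form of $\Lambda(A,S)$ is a supermartingale. Regularized versions of Lehner's formula were used as potentials by Kathuria \cite{Ka} in matrix discrepancy; see also the related work of Wang, Lau and Zhou \cite{WLZ}. We change the laws of the entries by means of Stahl's theorem, an idea taken from Tropp \cite{Tr2}. The ingredients particular to our problem are a separate temperature for each row, which removes the dimension, and a smooth skewed comparison variable, which preserves the variances. Theorem \ref{thm:low} is proved by applying the Schur complement formula under a tilted measure.

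\section{Preliminaries}

\subsection{Notations}
All matrices are real, $\preceq$ is the semidefinite order, and scalars are identified with multiples of the identity. We write $|x|$ for the Euclidean norm and $\|\xi\|_p$ for the $L_p$ norm. Unless stated otherwise, $C,c$ are positive universal constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. An \emph{edge} is a pair $e=\{j,k\}$ with $j\ne k$. The matrix $E_e$ has ones at $(j,k)$ and $(k,j)$ and zeros elsewhere, and $s_e=s_{jk}$.

\subsection{Trace Exponentials}
The function $\Tr\exp$ is increasing in the semidefinite order. We need two deeper facts about it.

\begin{lemma}[Stahl \cite{St}]\label{lem:stahl}
For symmetric $H,E$ there is a compactly supported finite positive measure $m$ such that $\Tr e^{H+xE}=\int e^{\lambda x}\,dm(\lambda)$ for all $x\in\mathbb R$.
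\end{lemma}
This is usually stated for semidefinite $E$. The general case follows by adding a scalar to $E$.

\begin{lemma}[Lieb's theorem, in the form of {\cite[Corollary 3.3]{Tr1}} iterated]\label{lem:lieb}
If $H$ is symmetric and the $V_e$ are independent bounded symmetric random matrices, then $\E\Tr\exp(H+\sum_eV_e)\le\Tr\exp(H+\sum_e\log\E e^{V_e})$.
\end{lemma}

\subsection{A Comparison Variable}
Let $g$ be standard Gaussian, and set
\[
Y=\phi(g),\qquad \phi(x)=c_0\big(x+\tfrac12\omega(x)\big),\qquad \omega(x)=e^{-1/2}-\cos x,
\]
where $c_0>0$ is chosen so that $\E Y^2=1$. Then $\E Y=0$, $c\le\phi'\le C$ and $|\phi''|\le C$. Since $\omega$ is even, $\omega\ge-1$ and $\E g^2\omega(g)=e^{-1/2}$, we have
\[
\E Y^3\ge c_0^3\big(\tfrac32e^{-1/2}-\tfrac18\big)>0.
\]
Also $Y\ge c_0(g-\frac12)$, so $\E Y^{2k}\ge c^kk!$ for all $k\ge1$.

\begin{lemma}\label{lem:dom}
There is a universal constant $L\ge1$ with the following property. Let $\xi$ be centered with $\E\xi^{2k}\le k!\,r^{2k-2}s$ for all $k\ge1$, where $r>0$ and $0\le s\le r^2$. Then there is a variable $\varepsilon\in\{0,\pm1\}$, independent of $Y$, such that $\zeta=Lr\varepsilon Y$ satisfies $\E\zeta^2=s$ and $\E e^{\lambda\xi}\le\E e^{\lambda\zeta}$ for all $\lambda\in\mathbb R$.
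\end{lemma}

\begin{proof}
Let $p=s/(Lr)^2$. We require $\E\varepsilon^2=p$ and $\E\varepsilon=\E\xi^3/(L^3r^3\E Y^3)$. By Cauchy--Schwarz, $|\E\xi^3|\le\sqrt2\,rs$, so $|\E\varepsilon|\le p/2$ for large $L$. Such an $\varepsilon$ therefore exists, and it takes each of the values $\pm1$ with probability at least $p/4$. The first and third moments of $\xi$ and $\zeta$ agree, and $\E\xi^2\le\E\zeta^2$.

The function $f(x)=e^x-1-x-x^2/2-x^3/6$ is nonnegative. Hence
\[
\E f(\lambda\xi)\le\E[f(\lambda\xi)+f(-\lambda\xi)]\le2\sum_{k\ge2}\frac{\lambda^{2k}r^{2k-2}s}{(2k)!}\,k!,
\]
while
\[
\E f(\lambda\zeta)\ge\frac p4\E[f(\lambda LrY)+f(-\lambda LrY)]=2\sum_{k\ge2}\frac{\lambda^{2k}r^{2k-2}s}{(2k)!}\cdot\frac{L^{2k-2}\E Y^{2k}}4 .
\]
For large $L$ the second series dominates the first term by term.
\end{proof}

\subsection{Tails and Moments of Quadratic Forms}
For a standard Gaussian vector $g$ and a smooth Lipschitz function $F$, one has $\E e^{F(g)-\E F(g)}\le\E e^{2|\nabla F(g)|^2}$. If $f$ is $\frac14$-Lipschitz, then $\log\E e^{2f(g)^2}\le3\E f(g)^2$. Both are standard consequences of the logarithmic Sobolev inequality \cite{AMS,BG}. Together they give
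\begin{equation}\label{eq:second}
\log\E e^{F(g)-\E F(g)}\le3\E|\nabla F(g)|^2\qquad\text{if }\sup\|\nabla^2F\|\le\tfrac14 .
\end{equation}

\begin{lemma}\label{lem:quad}
Let $x$ have independent centered coordinates with $\E x_j^8\le s_j:=\E x_j^2$, and let $D=\diag(s_j)$. For $B\succeq0$ put $u=\Tr DB-x^\top Bx$ and $N=\Tr DB^2$. Then:
\begin{enumerate}
\item[(a)] $\PP\{u\ge t\}\le\exp(-ct^2/N)$ for $t>0$;
\item[(b)] $\E[u\II_\Omega]\le C\sqrt N\,\Theta(\PP(\Omega))$ for every event $\Omega$, where $\Theta(q)=q\sqrt{\log(1/q)}$ and $\Theta(0)=0$;
\item[(c)] $\E u^4\le C(N^2+\|B\|^2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality gives $s_j\le1$ and $\E x_j^4\le s_j$. We first show that
\begin{equation}\label{eq:mgf}
\E e^u\le e^{CN}.
\end{equation}
Let $x'$ be an independent copy of $x$. Then
\[
|\E e^{\mathrm itx_j}|^2=\E\cos\big(t(x_j-x_j')\big)\le1-s_jt^2+s_jt^4/3 .
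\]
Let $\psi(t)=\chi(t)(t^2/2-t^4/6)$, where $0\le\chi\le1$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-\frac32,\frac32]$. Then $|\E e^{\mathrm itx_j}|\le e^{-s_j\psi(t)}$ and $\psi(t)\ge(t^2-t^4)/2$. With $y=\sqrt2B^{1/2}g$ and $F(g)=\sum_js_j\psi(y_j)$, we obtain
\[
\E e^{-x^\top Bx}=\E e^{\mathrm i\langle x,y\rangle}\le\E e^{-F},\qquad
\E F\ge\sum_js_j(B_{jj}-6B_{jj}^2)\ge\Tr DB-6N .
\]
The Hessian $\nabla^2F=2B^{1/2}\diag(s_j\psi''(y_j))B^{1/2}$ has spectral norm at most $C\|B\|$, and squared Hilbert--Schmidt norm at most $C\sum_{j,k}s_js_kB_{jk}^2\le CN$. As $F$ is even, $\E\nabla F=0$. The Gaussian Poincar\'e inequality then gives $\E|\nabla F|^2\le CN$. If $\|B\|\le c$, we may apply \eqref{eq:second} to $-F$, and \eqref{eq:mgf} follows.

For general $B$, apply this to $B'=\min(B,c)$, defined by functional calculus. Since $x^\top Bx\ge x^\top B'x$, $\Tr DB'^2\le N$ and $\Tr D(B-B')\le N/c$, we again get \eqref{eq:mgf}.

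By scaling, $\E e^{\gamma u}\le e^{C\gamma^2N}$ for all $\gamma>0$, which gives (a). Jensen's inequality gives $\exp(\gamma\E[u\mid\Omega])\le e^{C\gamma^2N}/\PP(\Omega)$, and optimizing in $\gamma$ gives (b).

For (c), use the bound $\E(\sum\zeta_j)^4\le3(\sum\E\zeta_j^2)^2+\sum\E\zeta_j^4$ for independent centered $\zeta_j$. With $\zeta_j=B_{jj}(x_j^2-s_j)$, it handles the diagonal part of $u$. By decoupling \cite[Theorem 6.1.1]{Ve}, the fourth moment of the off-diagonal part is at most $4^4\E\langle x,w\rangle^4$, where $w_j=\sum_{k\ne j}B_{jk}x_k'$. We have $\E w_j^4\le4(B^2)_{jj}^2$. Conditioning on $w$ and using Minkowski's inequality,
\[
\E\langle x,w\rangle^4\le3\E\Big(\sum_js_jw_j^2\Big)^2+\sum_js_j\E w_j^4\le12N^2+4\|B\|^2N.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{The Upper Tail}
Fix $R=\diag(r_i)$ with all $r_i\ge1$, and write $r_e=\min(r_j,r_k)$ for $e=\{j,k\}$. Define
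\[
\Phi(A,S)=\inf_{W\succ0}\Tr\exp\big(A+W+S[W^{-1}]\big).
\]

\begin{lemma}\label{lem:flow}
Let the $Y_e$ be independent copies of $Y$. Let $c_e\in\mathbb R$ satisfy $s_e:=c_e^2\le r_e^2$, and put $S=\sum_es_eE_e$. Then for every symmetric $A$,
\[
\E\Tr\exp\Big(A+\sum_ec_eY_eE_e-CR^2\Big)\le\Phi(A,S).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the potential.} Let $H$ be symmetric, let $\tau>0$, and let $U=\sum_es_ev_eE_e$ with all $v_e>0$. Put
\[
\mathcal T(Z)=U[Z]+\tau RZR,\qquad
\Psi(H,U,\tau)=\min_{W\succ0}\Tr\exp\big(H+W+\mathcal T(W^{-1})\big).
\]
The map $\mathcal T$ preserves the semidefinite order and is self-adjoint for the trace inner product. Write $Z=W^{-1}$ and $\rho=\exp(H+W+\mathcal T(Z))$.

The function being minimized tends to infinity when $\|W\|$ or $\|W^{-1}\|$ does. Its second derivative in a symmetric direction $V\ne0$ is at least $2\Tr\rho\,\mathcal T(ZVZVZ)>0$. So the minimizer is unique and nondegenerate, and $\Psi$ is smooth in $(H,(v_e),\tau)$ by the implicit function theorem. Its first derivatives may be computed with $W$ held fixed.

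From now on $W,Z,\rho$ refer to the minimizer. Stationarity in $W$ reads
\begin{equation}\label{eq:stat}
\rho=Z\mathcal T(\rho)Z=Z\,U[\rho]\,Z+\tau ZR\rho RZ .
\end{equation}
In particular $\|\rho^{-1/2}ZR\rho^{1/2}\|\le\tau^{-1/2}$. The eigenvalues of $ZR$, which are those of $R^{1/2}ZR^{1/2}$, are therefore at most $\tau^{-1/2}$. Hence
\begin{equation}\label{eq:gap}
ZRZ\preceq\tau^{-1/2}Z\preceq\tau^{-1}R^{-1}.
\end{equation}

\emph{Step 2: the process.} For $0\le t<1$ let $\tau=1-t$. Let $y(t,x)$ and $v(t,x)$ be the mean and the variance of $\phi(x+\sqrt\tau g)$. Note that $\partial_xv$ is twice the covariance of $\phi(x+\sqrt\tau g)$ and $\phi'(x+\sqrt\tau g)$. The bounds on $\phi'$ and $\phi''$ thus give
\begin{equation}\label{eq:yv}
c\tau\le v\le C\tau,\qquad|\partial_xy|\le C,\qquad|\partial_xv|\le C\tau .
\end{equation}
Take independent Brownian motions $\beta_e$, and set $Y_e=\phi(\beta_e(1))$, $y_e=y(t,\beta_e(t))$ and $v_e=v(t,\beta_e(t))$. Both $y_e$ and $y_e^2+v_e$ are martingales, so
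\[
d(c_ey_e)=a_e\,d\beta_e,\qquad d(s_ev_e)=-a_e^2\,dt+\gamma_e\,d\beta_e,
\]
where $|a_e|\le C\sqrt{s_e}$ and $|\gamma_e|\le C\tau s_e$. With a constant $C_*$ to be chosen, put
\[
H_t=A-2R+\sum_ec_ey_eE_e-C_*R^2\int_0^t\frac{dt'}{\sqrt{1-t'}},\qquad U_t=\sum_es_ev_eE_e .
\]
By It\^o's formula, the drift of $\Psi_t=\Psi(H_t,U_t,1-t)$ equals
\begin{equation}\label{eq:drift}
\sum_e\Big(\tfrac12\Psi_e''-a_e^2\Tr\rho E_e[Z]\Big)-\Tr\rho RZR-C_*\tau^{-1/2}\Tr\rho R^2 .
\end{equation}
Here $\Psi_e''$ is the second derivative at $0$ of $x\mapsto\Psi(H_t+xa_eE_e,U_t+x\gamma_eE_e,\tau)$. We will show that \eqref{eq:drift} is nonpositive, and we drop the subscript $t$.

\emph{Step 3: cancellation of the main term.} Use $W-xa_eE_e$ as a competitor in the minimum defining $\Psi(H+xa_eE_e,U+x\gamma_eE_e,\tau)$. It is optimal at $x=0$. The resulting exponent is $\log\rho+x\Gamma_1+x^2\Gamma_2+O(x^3)$, where
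\[
\Gamma_1=a_e\mathcal T(ZE_eZ)+\gamma_eE_e[Z],\qquad
\Gamma_2=a_e^2\mathcal T(ZE_eZE_eZ)+a_e\gamma_eE_e[ZE_eZ].
\]
Therefore
\[
\tfrac12\Psi_e''\le\Tr\rho\Gamma_2+\frac12\int_0^1\Tr\rho^p\Gamma_1\rho^{1-p}\Gamma_1\,dp\le\Tr\rho\Gamma_2+\tfrac12\Tr\rho\Gamma_1^2 .
\]
The last step is the inequality between the logarithmic and arithmetic means, in an eigenbasis of $\rho$. For $e=\{j,k\}$, \eqref{eq:stat} gives
\[
\Tr\rho\,\mathcal T(ZE_eZE_eZ)=\Tr\rho E_eZE_e=\Tr\rho E_e[Z]+2\rho_{jk}Z_{jk}.
\]
The term $a_e^2\Tr\rho E_e[Z]$ in \eqref{eq:drift} thus cancels. Since $(ZE_eZ)_{kk}=2Z_{jk}Z_{kk}$, the sum over $e$ in \eqref{eq:drift} is at most $C(I_1+\dots+I_5)$, where
\begin{gather*}
I_1=\sum_{j,k}s_{jk}|\rho_{jk}Z_{jk}|,\qquad
I_2=\tau^2\sum_{j,k}s_{jk}^2\rho_{jj}Z_{kk}^2,\qquad
I_3=\tau\sum_{j,k}s_{jk}^{3/2}\rho_{jj}Z_{kk}|Z_{jk}|,\\
I_4=\sum_es_e\Tr\rho\,\big(U[ZE_eZ]\big)^2,\qquad
I_5=\tau^2\sum_es_e\Tr\rho\,(RZE_eZR)^2 .
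\end{gather*}

\emph{Step 4: the five errors.} Let $Q=S[\rho]$, $P=ZR^2Z$ and $\mathcal R=\Tr\rho R^2\ge\Tr\rho$. By \eqref{eq:stat} and \eqref{eq:yv} we have $ZQZ\preceq C\rho/\tau$, whence
\[
\Tr QP\le C\mathcal R/\tau .
\]
Using $|\rho_{jk}|\le\sqrt{\rho_{jj}\rho_{kk}}$, $s_{jk}\le r_k^2$ and Cauchy--Schwarz,
\[
I_1\le\sum_j\sqrt{\rho_{jj}Q_{jj}P_{jj}}\le(\Tr\rho\,\Tr QP)^{1/2}\le C\tau^{-1/2}\mathcal R .
\]
Next,
\[
I_2\le\tau^2\sum_kQ_{kk}r_k^2Z_{kk}^2\le\tau^2\Tr QP\le C\tau\mathcal R .
\]
From $s_{jk}\le r_jr_k$ and \eqref{eq:gap} we get $\sum_ks_{jk}Z_{jk}^2\le r_j(ZRZ)_{jj}\le1/\tau$. So
\[
I_3\le I_2^{1/2}\Big(\sum_{j,k}s_{jk}\rho_{jj}Z_{jk}^2\Big)^{1/2}\le C\mathcal R .
\]
For $I_4$, let $D_i=\diag(U_{i1},\dots,U_{in})$. Then $D_i\preceq C\tau R^2$ and $\sum_i\rho_{ii}D_i\preceq C\tau Q$. Moreover $U[ZE_eZ]_{ii}=2(ZD_iZ)_{jk}$. Using $s_{jk}\le r_jr_k$ and \eqref{eq:gap} again,
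\begin{align*}
I_4&\le2\sum_i\rho_{ii}\Tr\big(D_i\,ZRZ\,D_i\,ZRZ\big)\le\frac2\tau\sum_i\rho_{ii}\Tr D_iZD_iZ\\
&\le C\sum_i\rho_{ii}\Tr D_iP\le C\tau\Tr QP\le C\mathcal R .
\end{align*}
Finally, $\tau ZR\rho RZ\preceq\rho$ by \eqref{eq:stat}, and $\Tr\rho E_ePE_e\le2(\rho_{jj}P_{kk}+\rho_{kk}P_{jj})$. Hence
\[
I_5=\tau^2\sum_es_e\Tr\big(ZR\rho RZ\,E_ePE_e\big)\le2\tau\Tr QP\le C\mathcal R .
\]

\emph{Step 5: conclusion.} For a large universal $C_*$ the drift \eqref{eq:drift} is nonpositive. Then $(\Psi_t)_{t<1}$ is a nonnegative local supermartingale, so $\E\Tr e^{H_t}\le\E\Psi_t\le\Psi_0=\Psi(A-2R,S,1)$.

For any $W\succ0$ we have $(W+R)^{-1}\preceq W^{-1}$ and $R(W+R)^{-1}R\preceq R$. The competitor $W+R$ therefore shows that $\Psi_0\le\Phi(A,S)$. Let $t\uparrow1$, and use Fatou's lemma and $R\preceq R^2$.
\end{proof}

We now pass to general entries without changing $S$.

\begin{lemma}\label{lem:trace}
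Let $X=\sum_eX_eE_e$ and $S=\sum_es_eE_e$, where the $X_e$ are independent and centered, $s_e\le r_e^2$, and $\E X_e^{2k}\le k!\,r_e^{2k-2}s_e$ for all $k\ge1$. Then for every symmetric $A$,
\[
\E\Tr\exp(A+X-CR^2)\le\Phi(A,S).
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:stahl} and \ref{lem:dom}, the left side does not decrease when the $X_e$ are replaced, one at a time, by independent variables $Lr_e\varepsilon_eY_e$. Put $V_e=(Lr_e\varepsilon_e)^2$, so that $\E V_e=s_e$, and let $V=\sum_eV_eE_e$. Apply Lemma \ref{lem:flow} conditionally on $(\varepsilon_e)$, with $LR$ in place of $R$. It then suffices to show that
\[
\E\Phi(A-L^2R^2,V)\le\Phi(A,S).
\]
Fix $W\succ0$ and let $Z=(W+L^2R^2)^{-1}$. Then
\[
\Phi(A-L^2R^2,V)\le\Tr\exp\Big(A+W+\sum_eV_eE_e[Z]\Big).
\]
We have $Z_{kk}\le(Lr_k)^{-2}$ and $W^{-1}\succeq Z+L^2ZR^2Z$. For $k\in e$ it follows that $0\le V_eZ_{kk}\le1$. Since $e^x\le1+x+x^2$ on $[0,1]$,
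\[
\log\E e^{V_eZ_{kk}}\le s_e\big(Z_{kk}+L^2r_k^2Z_{kk}^2\big)\le s_e(W^{-1})_{kk}.
\]
The matrices $E_e[Z]$ are diagonal, so $\log\E e^{V_eE_e[Z]}\preceq s_eE_e[W^{-1}]$. Apply Lemma \ref{lem:lieb} and take the infimum over $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $r_i=\sqrt{\ell_i}$ and $T=R/\sqrt h$. Since $\ell_i\ell_jK_{ij}^2/h^2=\min(\ell_i,\ell_j)$, the matrix $TXT$ satisfies the assumptions of Lemma \ref{lem:trace} with $\tilde s_{ij}=\ell_i\ell_js_{ij}/h^2$.

Take $\lambda>\Lambda(A,S)$ and $W\succ0$ with $A+W+S[W^{-1}]\preceq\lambda$. As $\tilde S[(TWT)^{-1}]=T\,S[W^{-1}]\,T$, the competitor $TWT$ gives
\[
\Phi\big(T(A-\lambda)T-R^2,\tilde S\big)\le\Tr e^{-R^2}=\sum_ie^{-\ell_i}.
\]
Because $R^2=hT^2$, Lemma \ref{lem:trace} yields
\[
\E\Tr\exp\big(T(A+X-\lambda-Ch)T\big)\le\sum_ie^{-\ell_i}.
\]
If $\lm(A+X)>\lambda+Ch$, the exponent has a positive eigenvalue, so the trace exceeds $1$. Apply Markov's inequality and let $\lambda\downarrow\Lambda(A,S)$.
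\end{proof}

\subsection{The Lower Tail}
We first study a single random row. Let $x$ and $D$ be as in Lemma \ref{lem:quad}, let $H_0$ be a deterministic symmetric matrix, and let $a\in\mathbb R$. Put
\[
\mu_0=\lm(H_0),\qquad\mu=\lm\begin{pmatrix}a&x^\top\\x&H_0\end{pmatrix}\ge\mu_0 .
\]
For $t>\mu_0$ let $G(t)=(t-H_0)^{-1}$ and $u(t)=\Tr DG(t)-x^\top G(t)x$.

\begin{lemma}\label{lem:row}
There are universal constants $C_0\ge1$ and $C$ such that, for $\theta\ge1$ and $\eta=C_0\theta$,
\[
\int_{\mu_0+\eta}^\infty e^{-\theta\lambda}\,\E\big[(\lambda-\eta-\mu)_+u(\lambda)\big]\,d\lambda
\le C\theta\int_{\mu_0+\eta}^\infty e^{-\theta\lambda}\,\E(\lambda-\eta-\mu)_+\,d\lambda .
\]
\end{lemma}

The variable $u$ may have large fluctuations. The point of the proof is that the fluctuations of $\mu$ are then correspondingly small.

\begin{proof}
Let $F(t)=\PP\{\mu\le t\}$. For $t>\mu_0$ let $N(t)=\Tr DG(t)^2$ and $f(t)=t-a-\Tr DG(t)$. Then $N$ is nonincreasing and $f'=1+N$. By the Schur complement criterion, $\mu\le t$ if and only if $f(t)+u(t)\ge0$. Set
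\[
\bar\mu=\inf\{t>\mu_0:f(t)\ge0\},\qquad\delta=\big(1+N(\bar\mu+\eta)\big)^{-1/2}\le1 .
\]

\emph{Step 1: the tails of $\mu$.} Let $t=\bar\mu+r$ with $r>0$, and write $y=r\sqrt{1+N(t)}$. Then $f(t)\ge r(1+N(t))$ and $\|G(t)\|\le1/r$. Lemma \ref{lem:quad}(c) gives $1-F(t)\le C(y^{-4}+y^{-6})$. Since also $1-F\le1$,
\begin{equation}\label{eq:Fup}
1-F(\bar\mu+r)\le C_1r^{-4}\big(1+N(\bar\mu+r)\big)^{-2}.
\end{equation}
Fix $C_0\ge1$ with $C_0^4\ge2C_1$, and put $m=\bar\mu+C_0\delta$. Then $m\le\bar\mu+\eta$, and so $F(m)\ge\frac12$.

Now let $r>0$ with $\bar\mu-r>\mu_0$, so that $f(\bar\mu)=0$. Put $B=G(\bar\mu)+rG(\bar\mu)^2$. Since $r\|G(\bar\mu)\|<1$, we have $B\preceq G(\bar\mu-r)$ and $\Tr DB^2\le4N(\bar\mu)$. If $\mu\le\bar\mu-r$, then
\[
x^\top Bx\le\bar\mu-r-a=\Tr DB-r\big(1+N(\bar\mu)\big).
\]
Lemma \ref{lem:quad}(a) gives $F(\bar\mu-r)\le\exp(-cr^2/\delta^2)$. This extends to all $r>0$, because $F$ is right-continuous and vanishes below $\mu_0$. Consequently,
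\begin{equation}\label{eq:Flow}
F(m-r)\le C\exp(-c_1r^2/\delta^2),\qquad r\ge0 .
\end{equation}

\emph{Step 2: reduction.} Write $(\lambda-\eta-\mu)_+=\int_{\mu_0}^{\lambda-\eta}\II_{\mu\le t}\,dt$. For $\lambda\ge t+\eta$, Lemma \ref{lem:quad}(b) gives
\[
\E[\II_{\mu\le t}u(\lambda)]\le C\Xi(t),\qquad \Xi(t):=\sqrt{N(t+\eta)}\,\Theta(F(t)).
\]
After integrating in $\lambda$ first on both sides of the claim, it suffices to prove
\[
\int_{\mu_0}^\infty e^{-\theta(t-m)}\Xi(t)\,dt\le C\theta J,\qquad J:=\int_{\mu_0}^\infty e^{-\theta(t-m)}F(t)\,dt .
\]
Since $F(m)\ge\frac12$, we have $\theta J\ge\frac12$. So the bound $C+C\theta J$ is enough.

\emph{Step 3: the range $t\ge m$.} Write $t=\bar\mu+r$, where $r\ge\delta$. From $\Theta(q)\le\sqrt{1-q}$ and \eqref{eq:Fup} we get $\Xi(t)\le Cr^{-2}(1+N(t))^{-1/2}$. This is at most $C\delta/r^2$ for $\delta\le r\le\eta$, and at most $C/r^2$ for $r\ge\eta\ge1$. This range therefore contributes at most $C$.

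\emph{Step 4: the range $\mu_0\le t\le m$.} Write $t=m-r$. Since $\bar\mu\le t+r$, a comparison of eigenvalues gives $G(t+\eta)^2\preceq(1+r/\eta)^2G(\bar\mu+\eta)^2$. Thus
\[
\sqrt{N(t+\eta)}\le(1+r/\eta)/\delta .
\]
Let $\ell=4\theta^2\delta^2/c_1$. If $F(t)\ge e^{-\ell}$, then \eqref{eq:Flow} forces $r\le C\delta(1+\theta\delta)\le C\eta$. Hence $\Xi(t)\le C\delta^{-1}\sqrt\ell\,F(t)\le C\theta F(t)$, and such $t$ contribute at most $C\theta J$.

If $F(t)<e^{-\ell}$, use $\Theta(q)\le Cq^{1/4}q^{1/2}$, \eqref{eq:Flow} and $\theta r\le\ell/4+c_1r^2/(4\delta^2)$. They give
\[
e^{\theta r}\Xi(t)\le C\delta^{-1}(1+r)\exp\big(-c_1r^2/(4\delta^2)\big).
\]
The integral of the right side over $r\ge0$ is at most $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
By scaling, assume $K=1$, so that $s_{ij}\le1$. The case $n=1$ is trivial, since then $\Lambda(0,S)\le2$. Condition on the diagonal $A=\diag(a_i)$ of $X$, and let $\mu=\lm(X)$, so that $\mu\ge a_1$. Fix $\theta\ge1$ and $\eta=C_0\theta$.

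Let $\nu$ be the probability measure on pairs $(X,\lambda)$ proportional to
\[
e^{-\theta\lambda}(\lambda-\eta-\mu)_+\,d\lambda\,d\PP .
\]
Under $\nu$, the law of $X$ is proportional to $e^{-\theta\mu}d\PP$, and $\lambda-\eta-\mu$ has a Gamma law with mean $2/\theta$. The resolvent $G=(\lambda-X)^{-1}$ satisfies $0\prec G\preceq1$.

Let $X^{(i)}$ be $X$ with row and column $i$ removed, let $G^{(i)}=(\lambda-X^{(i)})^{-1}$, and let $x_i=(X_{ij})_{j\ne i}$. The Schur complement formulas give
\[
\frac1{G_{ii}}=\lambda-a_i-x_i^\top G^{(i)}x_i,\qquad G_{jj}=G_{jj}^{(i)}+\frac{G_{ij}^2}{G_{ii}}\quad(j\ne i).
\]
Put $u_i=\sum_{j\ne i}s_{ij}G_{jj}^{(i)}-x_i^\top G^{(i)}x_i$. Since $s_{ij}\le1$ and $G^2\preceq G$,
\[
a_i+\frac1{G_{ii}}+\sum_js_{ij}G_{jj}=\lambda+u_i+\sum_js_{ij}\frac{G_{ij}^2}{G_{ii}}\le\lambda+u_i+1 .
\]
Lemma \ref{lem:row}, applied conditionally on $X^{(i)}$, shows that $\E_\nu u_i\le C\theta$. Let $z_i=\E_\nu G_{ii}$. By Jensen's inequality,
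\[
a_i+\frac1{z_i}+\sum_js_{ij}z_j\le\E_\nu\mu+C\theta\qquad\text{for every }i .
\]
Taking $W=\diag(1/z_i)$, we conclude that $\Lambda(A,S)\le\E_\nu\mu+C\theta$. Moreover $1/\E[e^{-\theta\mu}\mid A]=\E_\nu e^{\theta\mu}\ge e^{\theta\E_\nu\mu}$. Therefore
\[
\E\big[e^{-\theta\|X\|}\mid A\big]\le\exp\big(-\theta\Lambda(A,S)+C\theta^2\big).
\]
Applying the argument to $-X$ gives the same bound with $\Lambda(-A,S)$.

The function $\lm(A+W+S[W^{-1}])$ is jointly convex in $(A,W)$. So $\Lambda(\cdot,S)$ is convex, and one of the numbers $\Lambda(\pm A,S)$ is at least $\Lambda(0,S)$. Hence
\[
\E\exp\big(\theta(\Lambda(0,S)-\|X\|)\big)\le e^{C\theta^2},\qquad\theta\ge1 .
\]
For $t\ge2C$, use Markov's inequality with $\theta=t/(2C)$. For smaller $t$ the claim is trivial once $c$ is small enough.
\end{proof}

\subsection{Conclusion of the Proof}
In this subsection constants may depend on $\alpha$ and $\kappa$.

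\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\E X_{ij}^8\le C\sigma_*^6b_{ij}^2$, inequality \eqref{eq:low} follows from Theorem \ref{thm:low}.

For \eqref{eq:up}, relabel the indices so that $\max_jb_{ij}=b_i^*$. Fix $p\ge0$, and with a large constant $C_1$ put
\[
\ell_i=p+4\log(i+1),\qquad T_i=\kappa\ell_i^{1/\alpha},\qquad h=C_1\max_ib_i^*\ell_i^{1/\alpha}\le C(M+\sigma_*p^{1/\alpha}).
\]
Let $\Omega$ be the event that $|\xi_{ij}|\le T_i$ for all $j\le i$. Then
\begin{equation}\label{eq:Omega}
\PP(\Omega^c)\le2\sum_iie^{-\ell_i}\le e^{-p}.
\end{equation}
For $j<i$ let $m_{ij}=\E\xi_{ij}\II_{|\xi_{ij}|\le T_i}$ and $X_{ij}'=b_{ij}(\xi_{ij}\II_{|\xi_{ij}|\le T_i}-m_{ij})$. Extend both symmetrically, with zero diagonal. By Cauchy--Schwarz, $m_{ij}^2\le\PP\{|\xi_{ij}|>T_i\}\le2(i+1)^{-4}$ for $j<i$. So $(b_{ij}m_{ij})$ has Hilbert--Schmidt norm at most $\sigma_*$. On $\Omega$ it follows that
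\[
\|X\|\le\|X'\|+\sigma_*+\max_ib_i^*T_i\le\|X'\|+Ch .
\]

We check the hypotheses of Theorem \ref{thm:up} for $X'$, with $s_{ij}=b_{ij}^2\II_{i\ne j}$. Let $j<i$ and $\xi=\xi_{ij}$, so that $K_{ij}^2=h^2/\ell_i$. As $\alpha\le2$, we have $b_{ij}^2\le K_{ij}^2$, and $\ell_i\xi^2/T_i^2\le|\xi/\kappa|^\alpha$ whenever $|\xi|\le T_i$. Using $y^{k-1}\le(k-1)!\,e^y$,
\[
\E\xi^{2k}\II_{|\xi|\le T_i}\le(k-1)!\,(2T_i^2/\ell_i)^{k-1}\,\E\xi^2e^{|\xi/\kappa|^\alpha/2}\le C\,k!\,(2T_i^2/\ell_i)^{k-1}.
\]
Centering costs at most a factor $4^k$. For large $C_1$ we therefore get $\E(X_{ij}')^{2k}\le k!\,K_{ij}^{2k-2}b_{ij}^2$ for all $k\ge2$. For $k=1$ this holds as well, because $\E(X_{ij}')^2\le b_{ij}^2\E\xi^2$.

Now apply Theorem \ref{thm:up} to $\pm X'$ with $A=0$. Since $\Lambda(0,S)\le\Lambda$ and $2\sum_ie^{-\ell_i}\le e^{-p}$, we obtain
\[
\PP\big\{\|X\|>\Lambda+C(M+\sigma_*p^{1/\alpha})\big\}\le2e^{-p}.
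\]
This is \eqref{eq:up}. Integrating \eqref{eq:up} and \eqref{eq:low}, and using $\sigma_*\le CM$, gives the bounds on $\E\|X\|$. Then \eqref{eq:conc} follows from the two tail bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
By \cite[Lemma 4.6]{LvHY}, $ce^{-t^\alpha/c}\le\PP\{|\xi_{ij}|\ge t\}\le Ce^{-t^\alpha/C}$, with constants depending on $\alpha,\theta_1,\theta_2$. So Theorem \ref{thm:main} applies, and integration gives $\|\,\|X\|-\Lambda\|_p\lesssim M+\sigma_*p^{1/\alpha}$.

For each $i$, at least $i/2$ independent entries have a coefficient of at least $b_i^*$. The lower bound on the tails thus yields $\E\max_{jk}|X_{jk}|\gtrsim M$, and the reverse inequality follows from \eqref{eq:Omega}. Finally, $\|\max_{jk}|X_{jk}|\|_p\ge\theta_1\sigma_*p^{1/\alpha}$.
\end{proof}

\section{Application: Rectangular matrices and random graphs}

We first treat the largest singular value of a rectangular matrix.

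\begin{corollary}\label{cor:rect}
Let $B=(b_{ij}\xi_{ij})$ be an $N\times n$ matrix, where all $\xi_{ij}$ are independent, centered, of variance one, and satisfy the tail condition of Theorem \ref{thm:main}. Let $\sigma_1$ and $\sigma_2$ be the largest Euclidean norms of a row and of a column of $(b_{ij})$. Define $M$ from the $N+n$ row and column maxima. Then
\[
\PP\{\|B\|\ge\sigma_1+\sigma_2+CM+t\sigma_*\}\le2\exp(-ct^\alpha).
\]
If all rows have norm $\sigma_1$ and all columns have norm $\sigma_2$, then also
\[
\PP\{\|B\|\le\sigma_1+\sigma_2-t\sigma_*\}\le2\exp(-ct^2).
\]
The constants depend only on $\alpha$ and $\kappa$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. In \eqref{eq:Lambda}, take $z=1/\sigma_2$ on the row indices and $z=1/\sigma_1$ on the column indices. This gives $\Lambda\le\sigma_1+\sigma_2$. In the regular case $N\sigma_1^2=n\sigma_2^2$. Taking $w=1/(2N)$ on the rows and $w=1/(2n)$ on the columns then gives $\Lambda\ge\sigma_1+\sigma_2$.
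\end{proof}

Theorems \ref{thm:up} and \ref{thm:low} allow the standard deviations to be much smaller than the size of the entries, so they also cover sparse matrices.

\begin{corollary}
Let $n\ge2$, and let $X$ be symmetric with independent centered entries $\{X_{ij},i\ge j\}$ of variances $s_{ij}$, with $|X_{ij}|\le K$. For every $t\ge0$, with probability at least $1-4e^{-t^2}$,
\[
-CKt\le\|X\|-\Lambda(0,S)\le CK\big(\sqrt{\log n}+t\big),
\]
where $C$ is universal.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:low}. For the upper bound, remove the diagonal, which has norm at most $K$. Then apply Theorem \ref{thm:up} to the remaining matrix and its negative, with $\ell_i=1+\log n+t^2$ and $h=K\sqrt{\ell_1}$.
\end{proof}

In particular, consider a random graph whose edges appear independently with arbitrary probabilities $p_{ij}$. With probability $1-O(1/n)$, its centered adjacency matrix has norm $\Lambda(0,S)+O(\sqrt{\log n})$, where $s_{ij}=p_{ij}(1-p_{ij})$.

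\section{Discussion}\label{sec:disc}

Three examples show in what sense Theorem \ref{thm:main} is sharp.

\emph{The term $M$ is needed for concentration.} Let the $\zeta_i$ be independent and symmetric with $\PP\{|\zeta_i|>x\}=e^{-x^\alpha}$, and let $L_n=\log^{1/\alpha}n$. Let $X$ be diagonal with $X_{ii}=\zeta_i(1+\II_{|\zeta_i|>L_n})$. These entries are $\alpha$-exponential uniformly in $n$, with $\sigma_*\asymp1$ and $M\asymp L_n$. We have $\max_i|\zeta_i|/L_n\to1$ in probability, and $\PP\{\max_i|\zeta_i|\le L_n\}\to1/e$. Hence $\|X\|/L_n$ converges in law to a variable equal to $1$ with probability $1/e$ and to $2$ otherwise. So \eqref{eq:DS} fails for $C_1=1$. Moreover, $CM$ cannot be replaced by $o(M)$ in \eqref{eq:conc}, whichever deterministic center is used.

\emph{Both bounds on the mean are attained.} Take Gaussian entries, and let $(b_{ij})$ be the adjacency matrix of $k$ disjoint stars with $d$ leaves each. By the proof of Corollary \ref{cor:rect}, $\Lambda=\sqrt d+1$. The norm $\|X\|$ is the maximum of $k$ independent $\chi_d$ variables. For $k=1$ we get $\E\|X\|\le\Lambda-\sigma_*$. For $k=d\to\infty$ we get $\E\|X\|-\Lambda\asymp\sqrt{\log d}\asymp M$. Thus, for $\alpha=2$, the error $M$ can occur even when it is much smaller than $\Lambda$. For particular profiles, such as the Wigner profile, the true error can of course be smaller.

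\emph{The case $\alpha>2$.} Such entries are subgaussian, so Theorem \ref{thm:main} applies with $\alpha$ replaced by $2$. The tail exponent $2$ cannot be increased. Indeed, let $b_{ij}=1$ and let the $\xi_{ij}$ be normalized symmetric Weibull variables of shape $\alpha$. With probability at least $e^{-Cn^2}$ all entries exceed $1$, and then $\|X\|\ge n$. On the other hand, $\E\|X\|\lesssim\sqrt n$. This is incompatible with a bound $C_2\exp(-c_1t^\alpha)$ at $t=n/2$ for large $n$. Thus \eqref{eq:DS}, which is stated in \cite{DS} for all $\alpha>0$, also requires $\alpha\le2$.

\end{document}
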